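\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\wt}{wt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\title{One Hidden Layer and Half the Reach:\\
The Worst-Case Width of $\ell_\infty$-Robust ReLU Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reach of the decision axis is the largest perturbation that any classifier
of a dataset can withstand. We ask how much of it a ReLU network with one hidden
layer can attain, when its weights are arbitrary real numbers and the dataset is
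a worst-case set of $n$ points in two classes. Under $\|\cdot\|_\infty$
perturbations we show that polynomial width attains only a vanishing fraction of
the reach, and that the threshold for quasi-polynomial width is exactly one half.
For each fixed fraction below one half, the required width lies between
$n^{(\log n)^{\Omega(1)}}$ and $n^{O(\log n)}$. For each fixed fraction strictly
between one half and one it is $\exp(n^{\Theta(1)})$, even for linearly
separable data. Both obstructions depend on codimension, on the norm, and on
depth. Polynomial size suffices for every fixed fraction below one if the
embedding dimension is $O(\log n)$, if the perturbations are Euclidean, or if a
second hidden layer is allowed. In particular, one hidden layer can need width
$\exp(n^{\Omega(1)})$ to satisfy $\|\cdot\|_\infty$ Voronoi constraints. The
bounds are asymptotic, and the width at exactly half the reach is left open.

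\textbf{keywords:} adversarial examples, reach, codimension, Voronoi diagrams,
robust memorization, depth separation
\end{abstract}

\section{Introduction}
Adversarially trained networks benefit from far more capacity than accuracy alone
requires \citep{Madry18}. \citet{Khoury19} proposed a geometric account of why
robustness is difficult. The best possible decision boundary is the
\emph{decision axis}, which runs midway between the classes, and its distance
from the data is the \emph{reach}. When the data have high \emph{codimension}, a
classifier can fit them and still stray from the decision axis in many
directions. Their remedy is to train against an adversary who may move anywhere
in the Voronoi cell of a sample.

This program rests on a question that precedes any choice of training method.
Can a network of reasonable size be robust up to the reach at all, or does
codimension by itself force adversarial examples on it? We answer this question
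for ReLU networks with one hidden layer. We place no bound on the weights and ask
only for the correct sign, so our lower bounds apply to every training algorithm
and every loss.

We make three contributions, all for two classes. First, we construct sets of at
most $n$ points on which every such network of polynomial width has an
$\|\cdot\|_\infty$ adversarial example within an $O(1/\log\log\log n)$ fraction
of the reach. Thus polynomial width guarantees no constant fraction of the optimal
robustness. Second, we locate a sharp threshold at half the reach. At any fixed
fraction below it, width $n^{O(\log n)}$ suffices in every norm and every
dimension. At any fixed fraction above it, a linearly separable dataset needs
width $\exp(n^{\Omega(1)})$ under $\|\cdot\|_\infty$, and polynomial width gives
robust accuracy at most $1/2+o(1)$. Third, we identify the causes. The polynomial
bound returns in logarithmic embedding dimension and in the Euclidean norm, and
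for fixed finite $p$ the norm $\|\cdot\|_p$ never requires more than
quasi-polynomial width in $n$ and the dimension.

\section{Related Work}
\subsection{Adversarial Examples and Network Size}
\citet{Li22} show that deep networks with $\tilde O(nd)$ parameters robustly fit
$n$ separated points in $\R^d$, and that robustly classifying a $k$-dimensional
manifold can take $\exp(\Omega(k))$ parameters. Their lower bound counts
labelings, so it cannot exceed the size of a description of the data.
\citet{Yu24}, \citet{Egosi25} and \citet{Kim25} study how the size of a deep
network depends on the fraction of the reach that it attains. The closest result
is that of \citet{Kim25}: above half the reach in $\|\cdot\|_\infty$, the first
hidden layer may need $\min\{n-1,d\}$ neurons. These bounds for finite datasets
are all polynomial. Ours exceed any polynomial in the size of the dataset.
\citet{Shmalo26} treats one hidden layer with arbitrary weights, but measures
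robustness by the Lipschitz constant.

\subsection{Depth Separation}
\citet{Eldan16} separate one hidden layer from two under a distribution with
unbounded support. \citet{Daniely17} and \citet{Safran24} do so on bounded
domains, assuming at most exponential weights. More recent separations appear in
\citet{Safran26} and \citet{Product27}. These results concern the approximation
of a specially chosen real function. Our target is only a sign pattern on $n$
congruent cubes, and we determine how the cost changes with their radius.

\subsection{Nearest Neighbor Search and Polynomial Methods}
The halving argument in our upper bounds adapts the $\|\cdot\|_\infty$ search
trees of \citet{Indyk01} and the partial identification method of
\citet{Wigderson16}. We turn the resulting functions into networks by sampling, as
in \citet{Barron93}. The separated scales in our first construction were suggested
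by the lower bound of \citet{Andoni08} for nearest neighbor search, and it uses
the random tournaments of \citet{Erdos63}. Our second construction is a geometric
form of the row-versus-column problem of \citet{Russell98}.

Both lower bounds end with symmetrization and Markov's inequality
\citep{Minsky69,Nisan94,Beigel94}. Both hide the relevant coordinates at random in
order to convert size into degree, following \citet{Krause97}. We also borrow the
conditioning device of \citet{BarYossef04} and a symmetrization of convex sets in
the manner of \citet{Milman00}. Lemma~\ref{lem:rank}(b) is a second-order relative
of the comparison between atomic measures and their projections in
\citet{Doss23}. The new work lies in the multiscale dataset and in making these
tools apply when the weights are unbounded.

\section{The Geometry of Robust Classifiers}
\label{sec:geom}
We use the framework of \citet{Khoury19}. The data lie on two disjoint compact
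class manifolds $\mathcal M_+,\mathcal M_-\subset\R^d$ of dimension $k$ and
codimension $d-k$. The decision axis $\Lambda_p$ consists of the points
equidistant from the two classes in $\|\cdot\|_p$. Its reach $\rch_p\Lambda_p$
equals half the distance between the classes. We rescale so that
$\rch_p\Lambda_p=1$. A radius $\epsilon\in(0,1)$ is then a fraction of the reach.

We mostly consider a finite set $X=\{x_1,\dots,x_n\}$ with labels $y_i=\pm1$, so
that $k=0$. A function $f$ is \emph{$\epsilon$-robust at} $x_i$ if, throughout the
closed ball $B(x_i,\epsilon)$, we have $f\ge0$ when $y_i=1$ and $f<0$ when
$y_i=-1$. It \emph{correctly classifies} the tubular neighborhood $X^\epsilon$ if
it is $\epsilon$-robust at every sample.

\begin{defin}[Robust Width]
A \emph{shallow network} of width $m$ is an affine function plus
$\sum_{j=1}^m c_j\relu(\ip{w_j}{x}+b_j)$, with arbitrary real parameters. Let
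$W_p(n,\epsilon)$ be the least $m$ such that, for every labeled set $X$ of at most
$n$ points with $\rch_p\Lambda_p=1$, in any dimension, some shallow network of
width $m$ correctly classifies $X^\epsilon$.
\end{defin}

With two hidden layers the problem is easy. In $\|\cdot\|_\infty$ the network
\begin{equation}
\label{eq:deep}
z\mapsto\sum_{i=1}^n y_i\relu\Big(1-\epsilon-\sum_{a=1}^d
\relu\big(|z_a-x_{i,a}|-\epsilon\big)\Big)
\end{equation}
has $n(2d+1)$ neurons. It correctly classifies $X^\epsilon$, because the $i$th
outer neuron equals $1-\epsilon$ on $B(x_i,\epsilon)$ and vanishes on the balls of
the other class.

Results for finite sets transfer to manifolds. If $X$ contains a $\delta$-cover of
each class, a correct classifier for $X^{\epsilon+\delta}$ is correct on
$\mathcal M^\epsilon$. Conversely, our lower bounds hold for curves in
$\R^{d+2}$. For each positive sample $x$ take the polygonal path through
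$(x,2,0)$, $(x,0,0)$, $(x,0,2)$. Join these paths by arcs on which both new
coordinates are nonnegative and one is at least $2$. Do the same for the negative
samples with the signs of the new coordinates reversed. The two curves contain the
samples and still have $\rch_\infty\Lambda_\infty=1$.

\section{Limitations of One Hidden Layer}
\label{sec:lower}
Our main result describes the robust width at every fixed radius other than $1/2$.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1)$. There are $c,C>0$, depending on $\epsilon$, such that the
following hold for all large $n$.
\begin{enumerate}
\item If $\epsilon<1/2$, then $n^{(\log n)^{c}}\le W_\infty(n,\epsilon)\le n^{C\log n}$.
\item If $\epsilon>1/2$, then $\exp(n^{1/65})\le W_\infty(n,\epsilon)\le\exp(Cn)$.
\item $W_2(n,\epsilon)\le n^{C}$.
\end{enumerate}
Moreover $W_\infty(n,\,33/\log\log\log n)$ grows faster than every polynomial in $n$.
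\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:tree} and~\ref{thm:matrix}
below and from the upper bounds of Section~\ref{sec:upper}. We begin with small
radii.

\begin{theorem}
\label{thm:tree}
There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$,
$r\ge K^7$ and $L\ge r^{2\cdot5^K}$ be integers. There is a labeled set $X$ of at
most $e^{L/r}$ points, in dimension at most $e^{2L/r}$ and with
$\rch_\infty\Lambda_\infty=1$, such that no shallow network of width at most $e^L$
correctly classifies $X^{8/(K-1)}$.
\end{theorem}

Given $n$ and $K$, take $r=\lfloor(\log n)^{5^{-K}/2}\rfloor$ and
$L=\lfloor r\log n\rfloor$. If $r\ge K^7$, we get at most $n$ points in dimension
at most $n^2$ that need width greater than $n^r/e$. A fixed large $K$ gives the
lower bound in part 1 of Theorem~\ref{thm:main}. The choice
$K=\lfloor\frac14\log\log\log n\rfloor$ has
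$r\ge\exp(\frac12\sqrt{\log\log n})-1$ and gives the last assertion.

The coordinates in Theorem~\ref{thm:tree} are the leaves of a forest of depth $K$.
An input marks a few nodes, and each coordinate counts the marks above one leaf.
Deleting the lowest mark on every branch changes each coordinate by at most $1$,
while the classes are $K-1$ apart. So the dataset need not record the lowest marks,
and it stays small. A network, however, must cope with them at whatever depth it
reads the input.

Above half the reach a much simpler dataset is much harder. In $\R^{s\times s}$
let $R_i$ be the matrix with $+1$ in row $i$ and zeros elsewhere. Let $C_j$ be the
matrix with $-1$ in column $j$ and zeros elsewhere. Let $X_s$ consist of the $R_i$,
labeled $+1$, and the $C_j$, labeled $-1$. Since $\|R_i-C_j\|_\infty=2$, the reach
is $1$. The sum of the entries separates the classes.

\begin{theorem}
\label{thm:matrix}
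For every $\epsilon\in(1/2,1)$ there is $L_0$ such that the following holds for all
integers $L\ge L_0$ and $s\ge1$. If a shallow network has width at most $e^L$, then
one of the two classes of $X_s$ contains fewer than $L^{64}$ points at which it is
$\epsilon$-robust in $\|\cdot\|_\infty$.
\end{theorem}

Taking $L=\lfloor s^{1/64}\rfloor$ gives the lower bound in part 2 of
Theorem~\ref{thm:main}. At polynomial width, the robust accuracy on $X_s$ is at
most $1/2+(\log s)^{O(1)}/s$, and a constant classifier already achieves $1/2$.

The value $1/2$ has a geometric meaning. Beyond it, an adversary who starts at a
zero entry can imitate a perturbed $+1$ and can also imitate a perturbed $-1$. The
tubular neighborhood then contains every $\pm\frac12$ matrix that has a positive
row or a negative column.

Theorem~\ref{thm:matrix} also limits adversarial training with Voronoi
constraints. Suppose that a network agrees with the nearest neighbor rule at every
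point whose nearest samples share one label. Then it correctly classifies
$X^\epsilon$ for all $\epsilon<1$. On $X_s$, in $\|\cdot\|_\infty$, a shallow
network with this property has width $\exp(\Omega(s^{1/64}))$.

The main obstacle in both proofs is that the weights may span arbitrarily many
orders of magnitude. An approximation with tiny relative error can then be swamped
by one neuron. We rank groups of neurons by a weight that accounts for
cancellation. We then find a region that avoids the kinks of all groups above some
rank, touches the kink of the next group, and still contains a hard instance. In
that region the network behaves as if its weights were polynomial in its width.

\section{Robust Classification with One Hidden Layer}
\label{sec:upper}
Below half the reach, neither the norm nor the dimension can push the width beyond
quasi-polynomial.

\begin{theorem}
\label{thm:half}
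Let $\epsilon<1/2$. Let $X$ be a set of $n$ labeled points in $\R^d$ whose classes
are at distance at least $2$ in some norm. Then a shallow network of width
$(C_\epsilon n)^{O(\log n)}$ correctly classifies $X^\epsilon$ in that norm, where
$C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

Two samples of opposite classes differ by at least $2$ along some linear functional
of norm one. When $\epsilon<1/2$, each of them lies in a slab that contains its own
ball, and the slabs can be chosen so that no ball meets both. One slab therefore
misses half of the balls, and a product of $\log_2 n$ such tests is enough.

The next theorem shows that the lower bounds need both high codimension and the
norm $\|\cdot\|_\infty$.

\begin{theorem}
\label{thm:other}
Fix $\epsilon<1$ and $p\in[1,\infty]$. Let $X$ be a set of $n\ge2$ labeled points
in $\R^d$ whose classes are at $\|\cdot\|_p$-distance at least $2$. A shallow
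network of the following width correctly classifies $X^\epsilon$, with constants
depending on $\epsilon$ and $p$:
\begin{enumerate}
\item $n^{O(1)}e^{O(\min\{n,d\})}$ if $p=\infty$;
\item $n^{O(1)}$ if $p=2$;
\item $(2d)^{O(\log^2n)}$ if $p<\infty$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
For shallow ReLU networks under $\|\cdot\|_\infty$ attacks, high codimension can
force adversarial examples that no training method removes. In the worst case,
polynomial width secures a vanishing fraction of the reach, and quasi-polynomial
width secures every fixed fraction below one half and none above it. By
Equation~\ref{eq:deep}, one more layer removes both obstructions.

Our constants are large and our datasets are constructed, so the theorems make no
prediction about a particular benchmark. We have not determined the exponents in
Theorem~\ref{thm:main}, the width at $\epsilon=1/2$, or the exact rate at which the
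radius attainable with polynomial width tends to zero.

\appendix
\section{Omitted Proofs}
In Sections~\ref{app:rank}--\ref{app:matrix}, $L$ is a large integer, the constants
in $O(\cdot)$ are absolute, and an unmarked norm of a vector is Euclidean. We use
two classical facts. By \emph{Markov's inequality}, a real polynomial of degree $D$
that is bounded by $M$ in modulus on $[0,1]$ has derivative bounded by $2D^2M$
there. By Pr\'ekopa's theorem, the one-dimensional marginals of a log-concave
density are log-concave, and hence unimodal.

\subsection{Ranking the Neurons}
\label{app:rank}
Put $\delta=e^{-5L}$ and $Q=[-2,2]^d$. Let $\zeta_0$ be a sum of $L$ independent
uniform variables on $[-\delta,\delta]$, and let $A(t)=\E|t+\zeta_0|$.

\begin{lemma}
\label{lem:rank}
Let $f$ be a shallow network of width at most $e^L$ on $\R^d$, where
$3\le d\le e^{L/10}$. There are a unit vector $q$, a random vector $\zeta$ with
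$\|\zeta\|_\infty\le e^{-L}$, and a decomposition
\[
\bar f(x):=\E f(x+\zeta)=\text{\rm affine}+\sum_i f_i(x)\qquad(x\in Q)
\]
with at most $e^L$ terms, as follows. Each term has a weight $\omega_i$, where
$\omega_1\ge\omega_2\ge\dots\ge0$, and an affine function $\ell_i$ whose gradient
$w_i$ satisfies $\ip{w_i}{q}=1$ and $\|w_i\|\le e^{2L}$. Moreover:
\begin{enumerate}
\item[(a)] $f_i$ is affine on $Q\cap\{\ell_i\ge e^{-4L}\}$ and on $Q\cap\{\ell_i\le-e^{-4L}\}$.
\item[(b)] If $x\in Q$ and $|\ell_i(x)|\le\delta/8$, then $\E|f(x+\zeta)|\ge e^{-O(L)}\omega_i$.
\item[(c)] On $Q$, $f_i$ is the Fourier transform of a measure of total variation at most $e^{O(L)}\omega_i$.
\item[(d)] Let $\nu$ be a signed measure on $Q$ of total variation at most $1$, and
let $0<\xi\le e^{-30L}$. If $|\int A(\ip wx+b)\,d\nu(x)|\le\xi$ whenever $b\in\R$ and
$\|w-w_i\|\le e^{-8L}$, then $|\int f_i\,d\nu|\le e^{O(L)}\omega_i\xi^{1/3}$.
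\end{enumerate}
\end{lemma}

\begin{proof}
A uniformly random unit vector $q$ has $|\ip wq|<e^{-2L}\|w\|$ with probability at
most $e^{-2L}\sqrt d$. Fix $q$ for which this happens for no neuron. For
$\theta=(w,b)$ write $\ell_\theta(x)=\ip wx+b$, and let
$\Theta=\{\theta:\ip wq=1\}$. Use $\relu(t)=(t+|t|)/2$, rescale, merge repeated
neurons, and absorb those that are affine on $[-3,3]^d$. On that cube we get
\[
f=\text{affine}+\sum_k c_k|\ell_{\theta_k}|,
\]
where the $\theta_k\in\Theta$ are distinct, their gradients have norm at most
$e^{2L}$, and $|\ell_{\theta_k}|\le e^{3L}/2$.

Join $k$ and $l$ when $\|\theta_k-\theta_l\|\le\eta:=e^{-10L}$, and let the $G_i$ be
the connected components. Choose one parameter from $G_i$. Let $\ell_i$ be its
affine function, and let $U_i$ be the closed ball of radius $e^{-9L}$ around it in
$\Theta$. This ball contains every $\theta_k$ with $k\in G_i$. Define
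\[
\omega_i=\sup\Big\{\Big|\sum_{k\in G_i}c_k\Phi(\theta_k)\Big|:\|\Phi\|_{C^2(U_i)}\le1\Big\},
\]
and number the components by decreasing weight. Let $\zeta=\zeta_0q+\zeta'$, with
$\zeta'$ independent and uniform on $[-\eta,\eta]^d$. Set
$f_i(x)=\sum_{k\in G_i}c_k\,\E A(\ell_{\theta_k}(x+\zeta'))$. For $x\in Q$ and
$\theta\in U_i$ we have
\begin{equation}
\label{eq:close}
|\ell_\theta(x+\zeta')-\ell_i(x)|\le e^{-7L}.
\end{equation}
Since $A(t)=|t|$ for $|t|\ge L\delta$, this proves (a).

For (c), consider the Banach algebra of restrictions to $[-3,3]^d$ of Fourier
transforms of finite measures. Each coordinate function has norm $O(1)$ in it. The
first four derivatives of $A$ are bounded by $e^{O(L)}$. So after multiplying $A$
by a smooth cutoff equal to $1$ on $[-e^{3L},e^{3L}]$, we have
$\int(1+t^2)|\hat A(t)|\,dt\le e^{O(L)}$. Hence $\theta\mapsto A\circ\ell_\theta$ is
a $C^2$ map from $U_i$ into the algebra, with $C^2$ norm $e^{O(L)}$. Composing it
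with any linear functional of norm one and using the definition of $\omega_i$ bounds
the norm of $\sum_{k\in G_i}c_kA\circ\ell_{\theta_k}$ by $e^{O(L)}\omega_i$.
Averaging over $\zeta'$ gives (c).

For (d), let $\Phi(\theta)=\int\E A(\ell_\theta(x+\zeta'))\,d\nu(x)$. On the ball of
radius $e^{-8L}$ concentric with $U_i$, we have $|\Phi|\le\xi$, and the third
derivatives of $\Phi$ are at most $e^{O(L)}$. Central differences with step
$\xi^{1/3}$ give $\|\Phi\|_{C^2(U_i)}\le e^{O(L)}\xi^{1/3}$, which proves (d).

It remains to prove (b). Let $S=\E|f(x+\zeta)|$. Choose $x_0$ uniformly in the cube
of half-side $\eta(1-1/d)$ around $x$. For $1\le j\le d$, obtain $x_j$ from $x_0$ by
adding $\eta/d$ to coordinate $j$. The density of each $x_j$ is at most $4$ times
that of $x+\zeta'$. The functions $y_j(\theta)=\ell_\theta(x_j)$, $0\le j\le d$, are
linear coordinates on $\R^{d+1}$, and the change of coordinates and its inverse have
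norm $e^{O(L)}$. We claim that $x_0$ can be fixed so that, for all $j$ and $k\ne l$,
\begin{equation}
\label{eq:generic}
|y_j(\theta_k)-y_j(\theta_l)|\ge e^{-14L}\|\theta_k-\theta_l\|,
\qquad
\sum_{j}\int_{-\delta/2}^{\delta/2}|f(x_j-tq)|\,dt\le S.
\end{equation}
Write $\Delta=\theta_k-\theta_l=(w,b)$. If $\|w\|\le\|\Delta\|/(12\sqrt d)$, then
$|\ell_\Delta|\ge\|\Delta\|/2$ on $[-3,3]^d$. Otherwise some entry of $w$ has modulus
at least $\|\Delta\|/(12d)$, and the first inequality fails with probability at most
$48de^{-4L}$. The total over $j,k,l$ is less than $1/4$. Next, the density of
$\zeta_0$ is symmetric, unimodal, at most $1/(2\delta)$, and supported on
$[-L\delta,L\delta]$. It is therefore at least $1/(4L\delta)$ on
$[-\delta/2,\delta/2]$. So the sum in Equation~\ref{eq:generic} has mean at most
$16(d+1)L\delta S\le S/2$. The claim follows.

Fix $\Phi$ with $\|\Phi\|_{C^2(U_i)}\le1$. We will write it, on the points
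$\theta_k$, as a sum of smooth functions of the single coordinates $y_j$. Extend
$\Phi$ to be constant in the direction normal to $\Theta$, and let
$\Phi_j=\partial\Phi/\partial y_j$. Root a Euclidean minimum spanning tree of
$\{\theta_k:k\in G_i\}$. For $j\ge1$ put $a_{kj}=0$ at the root, and
\[
a_{kj}=a_{lj}+\Phi_j(\theta_l)\big(y_j(\theta_k)-y_j(\theta_l)\big)
\]
when $k$ is a child of $l$. Put $a_{k0}=\Phi(\theta_k)-\sum_{j\ge1}a_{kj}$. By
Taylor's theorem the same recursion holds for $j=0$, with error
$O(\|\theta_k-\theta_l\|^2)$. For any $k,l\in G_i$, the tree path between them has at
most $e^L$ edges, each of length at most $\|\theta_k-\theta_l\|$. Summing along it
and using Equation~\ref{eq:generic} gives, with $D=y_j(\theta_k)-y_j(\theta_l)$,
\begin{equation}
\label{eq:whitney}
|a_{kj}-a_{lj}-\Phi_j(\theta_l)D|\le e^{O(L)}D^2,
\qquad
|\Phi_j(\theta_k)-\Phi_j(\theta_l)|\le e^{O(L)}|D|.
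\end{equation}
All the $a_{kj}$ and $\Phi_j(\theta_k)$ are at most $e^{O(L)}$ in modulus.

Let $\varphi_j$ be the $C^1$ piecewise cubic Hermite interpolant with value $a_{kj}$
and slope $\Phi_j(\theta_k)$ at $y_j(\theta_k)$ for $k\in G_i$. Give it value and
slope $0$ at $\pm\delta/2$ and at $y_j(\theta_l)$ for $l\notin G_i$, and let it vanish
outside $[-\delta/2,\delta/2]$. By Equation~\ref{eq:close}, the nodes from $G_i$ lie
in $[-\delta/4,\delta/4]$. By Equation~\ref{eq:generic}, they are at least
$e^{-24L}$ from all other nodes. Together with Equation~\ref{eq:whitney} this gives
$|\varphi_j''|\le e^{O(L)}$. Since $\int\varphi_j''(t)|y-t|\,dt=2\varphi_j(y)$,
\[
\sum_j\int\varphi_j''(t)f(x_j-tq)\,dt
=2\sum_j\sum_{k\in G_i}c_ka_{kj}
=2\sum_{k\in G_i}c_k\Phi(\theta_k).
\]
The left side has modulus at most $e^{O(L)}S$. Taking the supremum over $\Phi$
proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
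\label{app:tree}
\paragraph{The dataset.}
For $1\le j\le K$ put
\[
u_j=r^{5^{K-j}},\qquad b_j=u_j^3,\qquad s_j=\lceil e^{L/u_j}\rceil.
\]
Thus $u_K=r$, $u_j=u_{j+1}^5$ and $L\ge u_1^{10}$. Take $2^{4b_1}$ positive roots and
as many negative roots. In each pair of roots of opposite signs, declare that one
\emph{beats} the other. We require that any $3b_1$ roots of one sign are all beaten
by a single root of the other sign. Random choices fail with probability at most
$2\cdot2^{12b_1^2}(1-2^{-3b_1})^{2^{4b_1}}<1$.

Below each root grow a tree of depth $K$ in which nodes of depth $j-1$ have $s_j$
children. Let $V_j$ be the set of all nodes of depth $j$, and let
$V=V_1\cup\dots\cup V_K$. Then $|V_j|\le s_j^{1.1}$ and $|V|\le e^{2L/r}$. Define
$H:\R^V\to\R^{V_K}$ by summing along the path to each leaf.

Let $\mathcal Y_+$ consist of the vectors $y\in[0,1]^V$ with two properties. First,
$y$ has at most $2b_j$ nonzero entries in $V_j$ for each $j$. Second, for some
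positive root, $y=1$ on a full path from that root to a leaf, and $y=0$ on every tree
whose root beats it. Define $\mathcal Y_-$ in the same way with a negative root.

Given such a $y$, call a node of its support \emph{inner} if it has a proper
descendant in the support. Let $y'$ keep only the inner entries, rounded down to
multiples of $1/K$. The dataset consists of the points $Hy'$ for
$y\in\mathcal Y_\pm$, with label $\pm1$.

All coordinates of these points lie in $[0,K-1]$. For two points of opposite
classes, one distinguished root beats the other. At the distinguished leaf of the
winner, the two points have coordinates $K-1$ and $0$. So the reach is $(K-1)/2$, and
the radius in the theorem is $4$ before rescaling. There are at most
$\sum_{j'>j}2b_{j'}\le4b_{j+1}$ inner nodes at depth $j<K$, and none at depth $K$.
The number of points is therefore at most
\[
\prod_{j<K}(K|V_j|+1)^{4b_{j+1}}
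\le\exp\Big(\sum_{j<K}8b_{j+1}L/u_j\Big)\le e^{16L/r^2}\le e^{L/r}.
\]
Each path contains at most one support node that is not inner. Hence
$\|Hz-Hy'\|_\infty\le4$ whenever $\|z-y\|_\infty\le2/K$.

Suppose that the theorem fails for this dataset. Composing the network with $H$ gives
a shallow network $f$ on $\R^V$, of width at most $e^L$, that has the correct sign
within $\|\cdot\|_\infty$-distance $2/K$ of $\mathcal Y_\pm$. Apply
Lemma~\ref{lem:rank} to $f$. Say that a point \emph{has label} $\pm1$ if it is within
$\|\cdot\|_\infty$-distance $3/(2K)$ of $\mathcal Y_\pm$. At such a point $z$, the
function $\bar f$ has the correct sign and $|\bar f(z)|=\E|f(z+\zeta)|$.

\paragraph{Step 1: a product set on which the weights are bounded.}
Identify subsets of $V$ with their indicator vectors. Let $x$ be a random subset that
contains each node of $V_j$ independently with probability $p_j=s_j^{-3/4}$. We will
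find sets $B_1,\dots,B_{2K}\subset\{0,1\}^V$, each of probability at least
$e^{-11L}$, a map
\[
Y(x_1,\dots,x_{2K})=\sum_k\alpha_kx_k-tq,
\qquad 0\le\alpha_k\le\frac1K,\quad\sum_k\alpha_k=1,\quad|t|\le e^{-3L},
\]
and a real function $F$ on $B=\prod_kB_k$, with the following properties.
\begin{enumerate}
\item[(F1)] If $Y(x_1,\dots,x_{2K})$ has label $\pm1$, then $\pm F(x_1,\dots,x_{2K})\ge1$.
\item[(F2)] $F$ is an integral of products $\prod_kg_k(x_k)$, with complex $|g_k|\le1$,
against a measure of total variation $e^{O(L)}$.
\end{enumerate}

Put $\mu_i=(e^L-i+1)e^{-4L}$, and start with the convex set $C=[0,1]^V$. For
$i=1,2,\dots$, replace $C$ by $C\cap\{\ell_i\ge\mu_i\}$ or by
$C\cap\{\ell_i\le-\mu_i\}$ if this lowers $\Pr(x\in C)$ by at most $e^{-L}/2$. Stop if
neither replacement is allowed.

Suppose that we stop at $i$, and put $\omega=\omega_i$. The values of $\ell_i$ on $C$
lie in an interval of length $e^{3L}$. So there are $t_+>-\mu_i$ and $t_-<\mu_i$ for
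which both sets $B_\pm=\{x\in C:|\ell_i(x)-t_\pm|\le\delta/8\}$ have probability at
least $e^{-10L}$. Choose $\lambda\in[0,1]$ so that $t=\lambda t_++(1-\lambda)t_-$ has
$|t|\le\mu_i$. Take $(B_k,\alpha_k)=(B_+,\lambda/K)$ for $k\le K$, and
$(B_k,\alpha_k)=(B_-,(1-\lambda)/K)$ for $k>K$. On $B$ we then have
$|\ell_i(Y)|\le\delta/8$. For $i'<i$, the convexity of $C$ shows that $\ell_{i'}(Y)$
has a fixed sign and modulus at least $\mu_{i'}-\mu_i\ge e^{-4L}$. If we never stop,
take $B_k=C\cap\{0,1\}^V$, $\alpha_k=1/(2K)$, $t=0$ and $\omega=0$.

In both cases, Lemma~\ref{lem:rank}(a) and (c) give
$\bar f(Y)=\sum_kh_k(x_k)+F_0$ on $B$. Here the $h_k$ are affine. The function $F_0$
is an integral of products as in (F2), with total variation at most $\Gamma\omega$,
where $\Gamma=e^{O(L)}$. Let $h_k^-\le h_k^+$ be the lower and upper tertiles of $h_k$
on $B_k$. There are three cases.
\begin{itemize}
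\item If $\sum_kh_k^+\ge\Gamma\omega$, restrict each $B_k$ to $\{h_k\ge h_k^+\}$. Then
$\bar f(Y)\ge0$ on $B$, and $F=1$ works.
\item If $\sum_kh_k^-<-\Gamma\omega$, restrict each $B_k$ to $\{h_k\le h_k^-\}$. Then
$\bar f(Y)<0$ on $B$, and $F=-1$ works.
\item Otherwise $\omega>0$. Restrict each $B_k$ to $\{h_k^-\le h_k\le h_k^+\}$. Then
$|\sum_kh_k^-|\le\Gamma\omega$ and $0\le h_k-h_k^-\le2\Gamma\omega$. So
$F=e^{O(L)}\bar f(Y)/\omega$ satisfies (F2), and it satisfies (F1) by
Lemma~\ref{lem:rank}(b).
\end{itemize}
Each restriction keeps at least a third of the probability of $B_k$. Extend $F$ and
all the $g_k$ by zero outside $B$ and $B_k$.

\paragraph{Step 2: planting.}
Let $x_1,\dots,x_{2K}$ be independent copies of $x$. Call a node \emph{shared} if it
belongs to at least two of them. The expected number of shared nodes in $V_j$ is at
most $2K^2p_j^2|V_j|\le s_j^{-1/4}$. So more than $b_j$ occur with probability at most
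$s_j^{-b_j/4}\le e^{-r^2L/4}$. Since $\Pr(B)\ge e^{-22KL}$, we can fix the shared nodes
and the sets that contain them so that at most $b_j$ lie in each $V_j$ and the
conditional probability of $B$ is at least $\sigma:=e^{-23KL}$. We condition on this
from now on.

The conditional law has the following description. Each unshared node $a\in V_j$
independently receives a uniformly random \emph{owner} $k$. It then joins $x_k$ with
probability $p'_a=2Kp_j/(1-p_j+2Kp_j)\in[p_j,1/2]$. Given the owners, the $x_k$ are
independent. For a set $T$ of unshared nodes define
\[
P_0(T)=\Pr\big((x_k\cup T)_k\in B\big),\qquad P_1(T)=\E F\big((x_k\cup T)_k\big).
\]

We now describe the sets $T$ that we plant. Take $b_j$ \emph{tokens} of level $j$, for
each $j$. In a \emph{configuration} $\pi$, each token is either inactive or has a
parent. The parent of a level $1$ token is a root, and the parent of a level $j>1$
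token is a token of level $j-1$. The \emph{model forest} has a node
$(\tau_0,\tau_1,\dots,\tau_j)$ for each root $\tau_0$ and each sequence of tokens of
levels $1,\dots,j$. Let $T(\pi)$ be the set of these nodes, with $j\ge1$, in which each
$\tau_{l}$ has parent $\tau_{l-1}$. It has at most $b_j$ nodes of depth $j$, and so at
most $2b_1$ in all.

Embed the model forest in the real one by a random map $\iota$ that fixes the roots.
For each model node, independently, map its children by a uniformly random injection to
the unshared children of its image. Write $P_l(\pi)=P_l(\iota T(\pi))$ for $l=0,1$.

Say that $\pi$ \emph{has label} $\pm1$ if $T(\pi)$ contains a full path below a root of
that sign, and this root beats every root of the other sign whose tree contains a shared
node or a node of $T(\pi)$. In that case $Y((x_k\cup\iota T(\pi))_k)$ always has label
$\pm1$. Indeed, up to the shift $tq$, its entries are $1$ on $\iota T(\pi)$, lie in
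$[0,1]$ on the shared nodes, and lie in $[0,1/K]$ elsewhere. By (F1),
\begin{equation}
\label{eq:label}
\pm P_1(\pi)\ge P_0(\pi)\ge0\qquad\text{if $\pi$ has label }\pm1.
\end{equation}
Also $P_0(\pi)\ge\sigma$ when all tokens are inactive.

\paragraph{Step 3: low degree.}
For a function $U$ on sets, let $\Delta U(R)=\sum_{R'\subset R}(-1)^{|R\setminus R'|}U(R')$,
so that $U(T)=\sum_{R\subset T}\Delta U(R)$. For a set $R$ of nodes, let
$\wt(R)=\sum_{a\in R}1/u_{j(a)}$, where $j(a)$ is the depth of $a$.

Fix $k$ and a function $|g|\le1$, and let $U(T)=\E[g(x_k\cup T)\mid\text{owners}]$. If $k$
owns all of $R$, then $\Delta U(R)$ is the conditional expectation of
$g(x_k)\prod_{a\in R}(1_{a\in x_k}/p'_a-1)$. These products are orthogonal, and their
squared norms are at most $\prod_{a\in R}1/p_{j(a)}$. By Bessel's inequality,
\[
\sum_{R\text{ owned by }k}|\Delta U(R)|^2\prod_{a\in R}p_{j(a)}\le1.
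\]
For any set $R$ of unshared nodes, $\Delta U(R)$ is the product of
$\Pr(x_k\cap R=\emptyset\mid\text{owners})\in[2^{-|R|},1]$ and a quantity that does not
depend on the owners of $R$. The probability that $k$ owns $R$ is $(2K)^{-|R|}$.
Averaging over the owners therefore gives
\[
\sum_R\E|\Delta U(R)|^2\prod_{a\in R}\frac{p_{j(a)}}{8K}\le1.
\]
Now let $R$ be a set of at most $2b_1$ model nodes. Its image $\iota R$ equals any given
set with probability at most $|R|!\prod_{a\in R}2/s_{j(a)}$. Averaging also over $\iota$,
\[
\E|\Delta U(\iota R)|^2\le\prod_{a\in R}32Kb_1s_{j(a)}^{-1/4}
\le\prod_{a\in R}s_{j(a)}^{-1/8}\le e^{-L\wt(R)/8}.
\]

For a product of such functions, $\Delta(\prod_kU_k)(\iota R)$ is the sum of
$\prod_k\Delta U_k(\iota R_k)$ over all $(R_1,\dots,R_{2K})$ with union $R$. In each term
some $R_k$ has weight at least $\wt(R)/(2K)$, and every other factor has modulus at most
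$2^{|R|}$. By (F2) and the independence of the $x_k$ given the owners,
\[
\E_\iota|\Delta P_l(\iota R)|\le e^{O(L)}\,4^{2K|R|}\,e^{-L\wt(R)/(32K)}\qquad(l=0,1).
\]
The model forest has at most $2^{5b_1}$ nodes, so there are $2^{O(b_1^2)}$ such sets $R$.
Since $L\ge u_1^{10}$ and $b_1^2=u_1^6$, the sum of these bounds over $\wt(R)>K^3$ is at
most $e^{O(L)-K^2L/32}$. This is less than $\sigma/200$ when $K_0$ is large. We can thus
fix $\iota$ so that the truncations
\[
\tilde P_l(\pi)=\sum_{R\subset T(\pi),\ \wt(R)\le K^3}\Delta P_l(\iota R)
\]
satisfy $|\tilde P_l-P_l|\le\sigma/100$ at every configuration, for $l=0,1$.

\paragraph{Step 4: moving the tokens.}
Let $P$ be either truncation. Let $\pi_0$ maximize $|P|$, let $M=|P(\pi_0)|$, and change
the sign of $P$ if necessary so that $P(\pi_0)=M$. We claim that there are configurations
of \emph{both} labels with $P\ge M/2$.

At most $3b_1$ trees contain a shared node or a node of $T(\pi_0)$. Choose a root $\tau_0$
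of the desired sign that beats all of their roots of the other sign. Suppose that
$\pi_{j-1}$ and $\tau_{j-1}$ have been defined. Select each level $j$ token independently
with probability $\lambda$, and give the selected tokens the parent $\tau_{j-1}$. If
$\wt(R)\le K^3$, then $R$ has at most $K^3u_j$ nodes of depth at least $j$. So the event
$R\subset T(\pi)$ involves the parents of at most $K^3u_j$ tokens of level $j$. The expected
value of $P$ is therefore a polynomial in $\lambda$ of degree at most $K^3u_j$, and it is
bounded by $M$ on $[0,1]$. By Markov's inequality, its value at $\lambda=1/b_j$ is at least
$P(\pi_{j-1})-2K^6M/u_j$. No token is selected with probability at most $1/2$, and then
nothing changes. Hence some outcome $\pi_j$ has a selected token $\tau_j$ and satisfies
\[
P(\pi_j)\ge P(\pi_{j-1})-4K^6M/u_j.
\]
The total loss over all levels is at most $8K^6M/r\le M/2$. The set $T(\pi_K)$ contains the
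full path $(\tau_0,\dots,\tau_K)$, and no tree other than that of $\tau_0$ has gained a node.
So $\pi_K$ has the desired label, which proves the claim.

We have $\tilde P_0\ge-\sigma/100$ and $\max\tilde P_0\ge0.99\sigma$. The claim gives a labeled
configuration with $P_0\ge0.48\sigma$. By Equation~\ref{eq:label},
$\max|\tilde P_1|\ge0.47\sigma$. The claim for $\tilde P_1$ now gives configurations of both
labels at which $P_1$ is nonzero and has the same sign. This contradicts
Equation~\ref{eq:label}. \qed

\subsection{Proof of Theorem~\ref{thm:matrix}}
\label{app:matrix}
Let $\gamma=\epsilon-1/2$. Suppose that a network of width at most $e^L$ is $\epsilon$-robust at
$L^{64}$ of the $R_i$ and at $L^{64}$ of the $C_j$. Restrict it to the submatrix formed by these
rows and columns. Fix the other entries of these rows at $\frac12$, the other entries of these
columns at $-\frac12$, and all remaining entries at $0$. We may thus assume that $s=L^{64}$ and
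$d=s^2$, and that $f$ has the following property on $[-\epsilon,\epsilon]^{s\times s}$:
\begin{equation}
\label{eq:promise}
\begin{aligned}
f\ge0&\ \text{ if some row has all entries at least }\tfrac12-\gamma,\\
f<0&\ \text{ if some column has all entries at most }-\tfrac12+\gamma.
\end{aligned}
\end{equation}
Apply Lemma~\ref{lem:rank} to $f$.

\paragraph{Step 1: a hidden block.}
A \emph{frame} is the Gram--Schmidt orthonormalization of a linearly independent sequence of at
most $100L^3$ of the vectors $w_i$. There are $e^{O(L^4)}$ frames. A coordinate is \emph{heavy}
for a frame if some vector of the frame has modulus greater than $L^{-25}$ there. A frame has at
most $100L^{53}$ heavy coordinates.

Choose a set $I$ of $L^9$ rows and a set $J$ of $L^9$ columns uniformly at random. For a fixed
frame, the probability that at least $L^4$ rows of $I$ contain heavy coordinates is at most
$(100L^{53}\cdot L^9/s)^{L^4}=(100/L^2)^{L^4}$. The same holds for columns. So we can fix $I$ and
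$J$ such that the heavy coordinates of every frame meet fewer than $L^4$ rows of $I$ and fewer
than $L^4$ columns of $J$.

Consider matrices that are supported on $I\times J$ and have entries in $[-\frac12,\frac12]$. Let
$Z_+$ be those in which some row of the block is constantly $\frac12$. Let $Z_-$ be those in which
some column of the block is constantly $-\frac12$. Put $Z=Z_+\cup Z_-$. Each of $Z_\pm$ is compact
and star-shaped, and each has $0$ in its convex hull. Hence \emph{every affine function maps $Z$
onto an interval}.

Let $z_{\rm out}$ equal $\frac12$ on $I\times J^c$, $-\frac12$ on $I^c\times J$, and $0$ elsewhere.
By Equation~\ref{eq:promise}, $f$ has the sign prescribed for $Z_\pm$ within
$\|\cdot\|_\infty$-distance $\gamma$ of $z_{\rm out}+Z_\pm$.

For a unit vector $a$, let $a^\circ$ be $a$ with its entries of modulus greater than $L^{-25}$ set
to zero. Then $|\ip{a^\circ}{z}|\le\kappa:=L^{-7}$ for $z\in Z$. For a frame $a_1,\dots,a_r$, let
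$\Pi$ be the projection onto its orthogonal complement, and put
\[
\Psi(z)=z_{\rm out}+z-\sum_{j\le r}\ip{a_j^\circ}{z}\,a_j.
\]
The correction ensures that $\ip{a_j}{\Psi(z)}$ depends only on heavy coordinates of $z$.

\paragraph{Step 2: a region on which the weights are bounded.}
\begin{lemma}
\label{lem:region}
There are a frame with $r<100L^3$, a point $u$ with $\|u\|_\infty\le\gamma/2$, and an index $h$,
possibly one more than the last index, with the following properties.
\begin{enumerate}
\item[(i)] For each $i<h$, $\ell_i(\Psi(z)+u)$ has a fixed sign for $z\in Z$, and its modulus is at
least $L^{-3}\|\Pi w_i\|+e^{-3L}$.
\item[(ii)] If $\ell_h$ exists, then $\Pi w_h=0$, and $|\ell_h(\Psi(z^*)+u)|\le\delta/8$ for some
$z^*\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use binary search on the index. We maintain a frame, indices $l<h$, and a compact convex set
$C$. After $\tau$ rounds, put $\rho=2L^{-3}-r\kappa$ and $\delta_\tau=2^{-\tau}e^{-L}$, where $r$
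is the current length of the frame. The invariants are as follows.
\begin{enumerate}
\item[(I1)] Each $i\le l$ has a sign $\varsigma_i$ such that
$\varsigma_i\ell_i(\Psi(z)+u)\ge\rho\|\Pi w_i\|+\delta_\tau$ for all $z\in Z$ and $u\in C$.
\item[(I2)] If $\ell_h$ exists, then (ii) holds for all $u\in C$, with a single $z^*$.
\item[(I3)] $C$ has measure at least $e^{-t}$, where $t=1+10L\tau$, under some Gaussian with
covariance $\sigma^2\mathrm{Id}$, where $\sigma=L^{-1}(1-1/L)^\tau$.
\end{enumerate}
Start with the empty frame, $l=0$, $h$ one more than the last index, and
$C=[-\gamma/4,\gamma/4]^d$. Each round halves $h-l$, rounding up, so $h=l+1$ after at most $2L$
rounds. A round will add at most $2t+1$ vectors to the frame. It will replace $C$ by a subset,
translated by at most $4L^{-3}$. So throughout we have $r\le90L^3$, $\rho\ge L^{-3}$,
$\sigma\ge1/(10L)$, $\delta_\tau\ge e^{-3L}$ and $C\subset[-\gamma/2,\gamma/2]^d$. Any $u$ in the
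final set $C$ then proves the lemma.

To \emph{add} $w_j$ means to append $a=\Pi w_j/\|\Pi w_j\|$ to the frame. This moves each $\Psi(z)$
by at most $\kappa$ along $a$, and so changes $\ell_i(\Psi(z)+u)$ by at most $\kappa\|\Pi w_i\|$. It
lowers $\rho$ by $\kappa$ and does not increase $\|\Pi w_i\|$. Hence it preserves (I1) and (I2). A
round has two parts.

\emph{Gaining room.} Let $u,u'$ be independent samples from the Gaussian in (I3). Then $(u+u')/2$
and $v=(u-u')/2$ are independent. So there is a point $c$ with
$\Pr(c+v\in C,\ c-v\in C)\ge e^{-2t}$, and $c\in C$ by convexity. For $i\le l$, let $S_i(u)$ be the
slack in (I1), minimized over $z$. It is affine in $u$, has gradient $\pm w_i$, and is nonnegative
on $C$. So the event above implies $|\ip{w_i}{v}|\le S_i(c)$.

Keep the functions $S_i$ fixed. While some $i\le l$ has $S_i(c)<\sigma\|\Pi w_i\|/10$, add $w_i$.
Given the components of $v$ along the frame just before this addition, $\ip{w_i}{v}$ is Gaussian
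with standard deviation $\sigma\|\Pi w_i\|/\sqrt2$. So the conditional probability that
$|\ip{w_i}{v}|\le S_i(c)$ is at most $1/e$. These components determine the corresponding events for
the earlier additions. Hence there are at most $2t$ additions.

Now replace $C$ by $c+(1-1/L)(C-c)\subset C$, and apply the same homothety to the Gaussian. The
measure of $C$ is unchanged. On the new set, $S_i\ge S_i(c)/L$. Thus (I1) holds with an additional
slack of
\begin{equation}
\label{eq:room}
\|\Pi w_i\|/(100L^2).
\end{equation}

\emph{Bisecting.} Let $m=\lfloor(l+h)/2\rfloor$, and draw $u$ from the Gaussian conditioned on $C$.
For $l<i\le m$, let $[y_i^-,y_i^+]$ be the interval $-\ell_i(\Psi(Z))$, extended at both ends by
$\rho\|\Pi w_i\|+\delta_{\tau+1}$. Suppose first that, for each such $i$, one of the events
$\ip{w_i}{u}\ge y_i^+$ and $\ip{w_i}{u}\le y_i^-$ has probability at least $1-e^{-L}/2$. Intersect
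$C$ with these halfspaces, which keeps half of its measure, and set $l=m$. The invariants hold.

Otherwise, fix an $i$ for which neither event is so likely. Let $y$ be the point of
$[y_i^-,y_i^+]$ nearest to the median of $\ip{w_i}{u}$. Each side of $y$ has probability at least
$e^{-L}/2$. The density of $\ip{w_i}{u}$ is unimodal, so it decreases away from $y$ on one side. Its
support has length at most $e^{3L}$. Hence
\[
\Pr\big(|\ip{w_i}{u}-y|\le\delta/8\big)\ge\frac{e^{-L}}2\cdot\frac{\delta/8}{e^{3L}}\ge e^{-10L}.
\]
Intersect $C$ with this slab. By the choice of $y$, there are $z^*\in Z$, $|\alpha|\le\rho$ and
$|\beta|\le\delta_{\tau+1}$ such that $\ell_i(\Psi(z^*))+y=\alpha\|\Pi w_i\|+\beta$. If
$\Pi w_i\ne0$, add $w_i$ and let $a$ be the new frame vector. Otherwise put $a=a^\circ=0$. Translate
$C$ and the Gaussian by $(\ip{a^\circ}{z^*}-\alpha)a-\beta q$, and set $h=i$. At the translate of
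$u$, the new value of $\ell_i(\Psi(z^*)+\cdot)$ is $\ip{w_i}{u}-y$. This gives (I2). The translation
along $a$ has length at most $3L^{-3}$, so Equation~\ref{eq:room} absorbs its effect on (I1). The
translation along $q$ costs at most $\delta_{\tau+1}=\delta_\tau-\delta_{\tau+1}$. So (I1) also
holds.
\end{proof}

\paragraph{Step 3: smoothing.}
Let $v=v_1+\dots+v_L$, where the $v_j$ are independent centered Gaussians with covariance
$L^{-10}\Pi$, each conditioned on
\[
\|v_j\|_\infty\le L^{-4}\quad\text{and}\quad|\ip{w_i}{v_j}|\le L^{-4}\|\Pi w_i\|\ \text{ for all }i.
\]
This event is convex and has probability at least $1/2$. So for every $w$ with $\Pi w\ne0$, the
density of $\ip w{v_j}$ is unimodal and at most $L^5/\|\Pi w\|$. Its total variation as a function is
then at most $2L^5/\|\Pi w\|$. Define
\[
P(z)=\E\bar f(\Psi(z)+u+v),\qquad M=\max_{z\in Z}|P(z)|.
\]
The point $\Psi(z)+u+v+\zeta$ is always within $\|\cdot\|_\infty$-distance $\gamma$ of
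$z_{\rm out}+z$. So $P\ge0$ on $Z_+$ and $P<0$ on $Z_-$, and no cancellation occurs in these
averages. In particular $M>0$.

By Lemma~\ref{lem:region}(i) and Lemma~\ref{lem:rank}(a), the terms with $i<h$ contribute an affine
function of $z$ to $P$. If $\ell_h$ exists, then $\ip{w_h}{v}=0$. So Lemma~\ref{lem:rank}(b) applies
at $\Psi(z^*)+u+v$ for every $v$, and
\begin{equation}
\label{eq:weights}
\omega_i\le\omega_h\le e^{O(L)}M\qquad(i\ge h).
\end{equation}

\paragraph{Step 4: the contradiction.}
Let $z_0$ attain $M$, and suppose that $z_0\in Z_-$. The other case is the same with rows and columns
exchanged and signs reversed. For $T\subset I$, let $z_T$ be $z_0$ with the block rows in $T$ set to
$\frac12$. Then $P(z_\emptyset)=-M$, and $0\le P(z_T)\le M$ for $T\ne\emptyset$.

No polynomial of degree at most $2L^4$ in the indicator variables of $T$ is within $M/4$ of $P(z_T)$
for all $T$. If one were, average it over a set $T$ that contains each row independently with
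probability $\lambda$. This gives a polynomial in $\lambda$ of degree at most $2L^4$, bounded by $5M/4$
on $[0,1]$. It is at most $-3M/4$ at $0$. It is at least $-M/4-e^{-2}M\ge-M/2$ at $2/L^9$. Markov's
inequality then gives $L^9/8\le10L^8$, which is false for large $L$. By linear programming duality,
there is a function $\psi$ with $\sum_T|\psi(T)|=1$ that annihilates all polynomials of degree at most
$2L^4$ and satisfies
\begin{equation}
\label{eq:dual}
\sum_T\psi(T)P(z_T)\ge M/4.
\end{equation}

Let $\nu=\sum_T\psi(T)\,\mathrm{Law}(\Psi(z_T)+u+v)$. We verify the hypothesis of
Lemma~\ref{lem:rank}(d). Fix $i$, $b$, and $w$ with $\|w-w_i\|\le e^{-8L}$. Let
$a=\Pi w_i/\|\Pi w_i\|$, or $a=a^\circ=0$ if $\Pi w_i=0$. Then
$\ip w{\Psi(z)+u}+b=N(z)+E(z)$, where
\begin{align*}
N(z)&=\text{constant}+\sum_{j\le r}\ip{w_i}{a_j}\ip{a_j-a_j^\circ}{z}+\|\Pi w_i\|\ip{a-a^\circ}{z},\\
E(z)&=\|\Pi w_i\|\ip{a^\circ}{z}+\ip{w-w_i}{\Psi(z)-z_{\rm out}}.
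\end{align*}
The function $N$ involves only coordinates that are heavy for the frame extended by $a$. So $N(z_T)$
depends on fewer than $L^4$ indicator variables. The function $E(z_T)$ has degree at most one in them.

Put $\beta=\max\{\delta,\|\Pi w\|/(2L^5)\}\le e^{2L}$. On $Z$ we have
$|E|\le\kappa\|\Pi w\|+e^{-7L}\le\beta$. The function $G(t)=\E A(t+\ip wv)$ is obtained from $|t|$ by
convolutions, at least $L$ of which are with densities of total variation at most $1/\beta$. So
$G^{(L)}$ is $\beta^{-L}$-Lipschitz, and
\[
\Big|G(N+E)-\sum_{j\le L}G^{(j)}(N)\frac{E^j}{j!}\Big|\le\frac{\beta}{(L+1)!}\le\xi:=\frac{e^{2L}}{L!}.
\]
At $z=z_T$, the sum has degree at most $L^4+L$ in the indicator variables, so $\psi$ annihilates it.
Hence $|\int A(\ip wx+b)\,d\nu|\le\xi$, as required.

The function $\psi$ also annihilates the affine part of $P$. So Equations~\ref{eq:dual}
and~\ref{eq:weights} and Lemma~\ref{lem:rank}(d) give
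\[
M/4\le\sum_{i\ge h}\Big|\int f_i\,d\nu\Big|\le e^{O(L)}(L!)^{-1/3}M.
\]
This is false for large $L$. \qed

\subsection{Proof of Theorem~\ref{thm:half}}
For a real function $F(x)=\int e^{\mathrm i\ip\xi x}\,d\mu(\xi)$, let
$\mathcal N(F)=\int(1+\|\xi\|_1)\,d|\mu|$. This norm is submultiplicative and translation invariant.
It is finite for a smooth compactly supported function of one linear form. Let $\Omega$ be the disjoint
union of the $n$ balls $B(x_i,\epsilon)$ in some norm $\|\cdot\|_p$, with $\epsilon<1$. Let
$y:\Omega\to\{\pm1\}$ be the label.

\begin{lemma}
\label{lem:sample}
If $yF\ge1$ on $\Omega$ and $\mathcal N(F)\le\Gamma$, then a shallow network of width$(2nd\Gamma)^{O(1)}$ correctly classifies $X^\epsilon$.
\end{lemma}
\begin{proof}
Let $\|\mu\|\in[1,\Gamma]$ be the total variation. Sample $\xi_1,\dots,\xi_m$ from $|\mu|/\|\mu\|$. With
suitable phases, $F'(x)=\frac{\|\mu\|}m\sum_j\cos(\ip{\xi_j}{x}+\phi_j)$ has mean $F(x)$. With
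probability at least $3/4$ we have $\frac{\|\mu\|}m\sum_j\|\xi_j\|_1\le4\Gamma$. In that case $F-F'$ is
$5\Gamma$-Lipschitz in $\|\cdot\|_\infty$. The cubes $x_i+[-1,1]^d$ have a $1/(40\Gamma)$-net of size
$n\,O(\Gamma)^d$. By Hoeffding's inequality, some sample of size
$m=O(\Gamma^2(d\log2\Gamma+\log n))$ satisfies the bound on the frequencies and has $|F-F'|\le1/8$ on the
net. Then $|F-F'|\le1/4$ on the cubes.

On the cubes, $\ip{\xi_j}{x}$ ranges over $n$ intervals of length $2\|\xi_j\|_1$. Replace each cosine by
a piecewise linear interpolant with mesh $1/(4\Gamma)$ on these intervals. This adds an error of at most
$1/4$ and uses $O(nm\Gamma^2)$ neurons in all.
\end{proof}

\begin{lemma}
\label{lem:halve}
Let $\Gamma\ge1$. Suppose that for every probability measure $\pi$ on $\Omega$ there is a function $g$
with $\mathcal N(g)\le\Gamma$ such that one of the following holds:
\begin{enumerate}
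\item[(i)] $|\int yg\,d\pi|\ge1$;
\item[(ii)] $g\ge0$, $\int g\,d\pi\ge1$, and $g$ vanishes on at least half of the balls that have
positive measure.
\end{enumerate}
Then some $F$ with $\mathcal N(F)\le2\Gamma^{1+\log_2n}$ has $yF\ge1$ on $\Omega$.
\end{lemma}
\begin{proof}
In case (ii), replace $\pi$ by the normalization of $g\pi$ and repeat. This can happen at most $\log_2n$
times. The product of the functions obtained, with a suitable sign, is a function $G$ with
$\mathcal N(G)\le\Gamma^{1+\log_2n}$ and $\int yG\,d\pi\ge1$. So no probability measure separates the
convex set $\{yG:\mathcal N(G)\le\Gamma^{1+\log_2n}\}$ from the open convex set of functions in
$C(\Omega)$ that exceed $1/2$ everywhere. By the Hahn--Banach theorem the two sets meet. Take $F=2G$ for a
common element $yG$.
\end{proof}

We now prove the theorem. For each pair of samples with opposite labels, choose a linear functional of
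norm one on which they differ by at least $2$. These functionals define a linear map of norm at most one
into $(\R^{n^2},\|\cdot\|_\infty)$ that keeps the classes at distance at least $2$. So we may assume that
the norm is $\|\cdot\|_\infty$ and that $d\le n^2$. Since $\epsilon<1/2$, there is a smooth
$\phi:\R\to[0,1]$ that equals $1$ for $|t|\le\epsilon$ and $0$ for $|t|\ge1-\epsilon$.

Let $\pi$ be a probability measure on $\Omega$. If $|\int y\,d\pi|\ge1/2$, then $g=2$ satisfies (i).
Otherwise there are balls $i$ and $j$ with opposite labels, each of measure at least $1/(4n)$. Choose a
coordinate $a$ with $|x_{i,a}-x_{j,a}|\ge2$. The sets $\{l:|x_{l,a}-x_{i,a}|<1\}$ and
$\{l:|x_{l,a}-x_{j,a}|<1\}$ are disjoint. One of them, say the first, contains at most half of the balls of
positive measure. Then $g(z)=4n\,\phi(z_a-x_{i,a})$ satisfies (ii). Apply Lemma~\ref{lem:halve} with
$\Gamma=C_\epsilon n$, and then Lemma~\ref{lem:sample}. \qed

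\subsection{Proof of Theorem~\ref{thm:other}}
Constants may now depend on $\epsilon$ and $p$.

For (1), choose for each $i$ a set $I_i$ of at most $\min\{n,d\}$ coordinates such that every sample of the
other class differs from $x_i$ by at least $2$ in one of them. After discarding unused coordinates,
$d\le n^2$. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ for $|t|\le\epsilon$, and equal to $0$ for
$|t|\ge1$. Then $F(z)=\sum_iy_i\prod_{a\in I_i}\phi(z_a-x_{i,a})$ has $yF\ge1$ on $\Omega$ and
$\mathcal N(F)\le ne^{O(\min\{n,d\})}$. Apply Lemma~\ref{lem:sample}.

For (2), project onto the span of $X$, so that $d\le n$. Put $t=\log(2n)/(1-\epsilon^2)$ and
$F(z)=2e^{t\epsilon^2}\sum_iy_ie^{-t\|z-x_i\|_2^2}$. On the $i$th ball, the $i$th term has modulus at least
$2$. The terms of the other class have total modulus at most $2ne^{-t(1-\epsilon^2)}=1$. So $yF\ge1$, and
$\mathcal N(F)\le n^{O(1)}$. Apply Lemma~\ref{lem:sample}.

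For (3), we verify the hypothesis of Lemma~\ref{lem:halve}. Given $\pi$, choose a ball $i$ of measure at
least $1/n$. Put $\eta=(1-\epsilon^p)/3$. Mollification gives a smooth compactly supported $\chi$ that is
within $\eta/d$ of $|t|^p$ on $[-7,7]$ and has $\mathcal N(\chi)\le(2d)^{O(1)}$. Let
\[
g_0(z)=\Big(1-8^{-p}\sum_a\chi(z_a-x_{i,a})\Big)^D,\qquad
\alpha=\big(1-8^{-p}(\epsilon^p+\eta)\big)^D.
\]
Call a ball \emph{near} if its center is within distance $6$ of $x_i$. We have $g_0\ge0$ on near balls, and
$g_0\ge\alpha$ on ball $i$. On near balls of the other class, the inner sum is at least
$1-\eta=\epsilon^p+2\eta$. So for a suitable integer $D=O(\log n)$ we have $g_0\le\alpha/(4n)$ there. Also
$\alpha\ge n^{-O(1)}$, and $|g_0|\le\mathcal N(g_0)\le\Gamma_0:=(2d)^{O(\log n)}$ everywhere.

If the balls that are not near have total measure at most $\alpha/(4n\Gamma_0)$, then
$|\int yg_0\,d\pi|\ge\alpha/(2n)$, and a multiple of $g_0$ satisfies (i). Otherwise some ball $j$ that is not
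near has measure at least $\alpha/(4n^2\Gamma_0)$. Choose $w$ of dual norm one with $\ip w{x_i-x_j}>6$. Let
$\phi:\R\to[0,1]$ be smooth, equal to $1$ for $|t|\le1$, and equal to $0$ for $|t|\ge2$. The functions
$\phi(\ip w{z-x_i})$ and $\phi(\ip w{z-x_j})$ have norm $O(d)$, and they equal $1$ on balls $i$ and $j$
respectively. On each ball at least one of them vanishes identically. So a multiple of one of them satisfies
(ii). In both cases $\Gamma=(2d)^{O(\log n)}$ suffices, and Lemmas~\ref{lem:halve} and~\ref{lem:sample} give
width $(2d)^{O(\log^2n)}$. \qed

\end{document}
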